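\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\pr}[1]{\operatorname{Pr}\left[ #1 \right]}
\newcommand{\dom}{D}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\res}{\kappa}

\begin{document}

\title{A Short Proof of an Approximation Result for Gradient Flow trained Shallow Neural Networks in $1d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

  Gentile and Welper have shown that a shallow ReLU network in one dimension, with biases trained by gradient flow on the $L_2$ loss, approximates smooth targets at an algebraic rate in its width. Their proof tracks a fractional smoothness norm of the residual during training. It uses matrix concentration, interpolation spaces and a coupled system of differential inequalities.

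  This paper proves the same theorem without these tools. As the loss decreases, it is enough to estimate it at a single time. Up to that time we compare the residual with a linear flow, and the difference is controlled by the empirical distribution function of the biases. The argument also gives explicit constants, a wider range of smoothness and a slightly better rate.

\end{abstract}

\section{Introduction}

Approximation theorems for neural networks usually assert that good weights exist. Gentile and Welper \cite{GW} prove one for the weights that training actually finds. For a shallow network $f_\theta$ of width $m$ on an interval, they show that with high probability the gradient flow $\theta(t)$ eventually satisfies
\begin{equation} \label{eq:intro}
  \|f_{\theta(t)} - g\|_{L_2} \le \Gamma m^{-\frac{s}{4} \frac{1-s}{2-s}} \|f_{\theta(0)} - g\|_s,
  \qquad 0 < s < \tfrac{1}{2},
\end{equation}
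where $\|\cdot\|_s$ is a norm of Sobolev type and $\Gamma$ depends on $s$ and the initial loss. Their main theorem extends \eqref{eq:intro} to all times by adding an exponentially decaying term.

The difficulty is that the neural tangent kernel (NTK) is a compact operator, so that an energy estimate bounds the decay of the loss only by a weak norm of the residual. The proof in \cite{GW} makes up for this by showing that the residual stays smooth. This requires concentration and perturbation bounds for the NTK in fractional norms, which come from a Bernstein inequality for operators and a localized $K$-functional estimate. Two coupled differential inequalities and two continuation arguments then complete the proof.

We give a proof that uses smoothness only at time zero and measures all perturbations in $L_2$. It rests on two observations. First, the exponential term in the theorem is already implied by the monotonicity of the loss, once \eqref{eq:intro} is known at one explicit time $T$. Second, this time is so early that the crudest bound on the motion of the biases keeps the network close enough to its linearization. The only probabilistic input is Hoeffding's inequality for a binomial variable, and no result of \cite{GW} is assumed.

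Section \ref{sec:main} states the result, Theorem \ref{th:main}, and specializes it to both forms of the main theorem of \cite{GW}, numbered 2.1 and 5.1 there. Section \ref{sec:proof} gives the proof. Section \ref{sec:auxiliary} verifies two textbook facts. The abstract result \cite[Theorem 2.4]{GW}, through which the original proof passes, is neither needed nor reproved.

\paragraph{Literature Review}

\begin{itemize}

  \item \emph{Approximation:} A survey of approximation rates without training guarantees is given in \cite{DHP}. The way we turn smoothness into algebraic decay of a linear flow is the standard source condition estimate of regularization theory, see e.g.\ \cite{YRC}.

  \item \emph{Optimization:} The NTK originates in \cite{JGH}, and trained networks are compared with their linearizations in \cite{ADHLW,COB}. Closest in method is the work of Bowman and Mont\'ufar \cite{BM}, from which we take the comparison in Lemma \ref{lemma:comparison}. They combine Duhamel's formula with the decrease of the loss, under the name of damped deviations, and obtain test error bounds at a finite stopping time. Their theorems concern $C^2$ activations, finitely many samples and two trained layers, and do not cover the present network. Variation of constants is applied to ReLU networks in \cite{PBK}. Bounding the change of a ReLU kernel by the number of neurons that switch is a standard device \cite{DZPS}. For trained biases, finite data and a fixed time horizon, it is carried out in \cite{CM}. Lemma \ref{lemma:perturbation} is a one dimensional version that is uniform in the input.

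  \item \emph{Approximation and Optimization:} The problem, the smoothness norms and the form of the error bound are due to \cite{GW}. The thesis \cite{G} obtains the order $1/4$ under an additional assumption. The method of \cite{GW} is extended to deep networks in \cite{W1} and to discrete gradient descent in \cite{W2}. The latter replaces the differential inequalities by a short induction, but it still propagates smoothness and imports the fractional kernel estimates from \cite{GW}. What is new here is the reduction to a single time, which lets the elementary comparison above replace all of these estimates.

\end{itemize}

\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We set $\dom = [-1,1]$ and $\hs = L_2(\dom)$, with inner product $\dualp{\cdot,\cdot}$ and norm $\|\cdot\|_0$. The operator norm on $\hs$ is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm on $\real^m$. For $b \in \real$, the step function $\chi_b(x)$ equals $1$ if $x \ge b$ and $0$ otherwise.

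\subsection{Shallow Neural Network}

\paragraph{The Neural Network}

With $\sigma(x) = \max\{x,0\}$, fixed signs $a_r \in \{-1,+1\}$ and biases $\theta \in \real^m$, let
\[
  f_\theta(x) := \frac{1}{\sqrt{m}} \sum_{r=1}^m a_r \sigma(x - \theta_r), \qquad x \in \dom.
\]
The signs are random in \cite{GW}. Our estimates hold for every choice of them.

\paragraph{Loss Function and Gradient Flow}

Given a target $g \in \hs$, the biases start from independent uniform samples $\theta_r(0) \in \dom$ and follow
\begin{equation} \label{eq:flow}
  \frac{d}{dt} \theta(t) = - \nabla L(\theta(t)),
  \qquad
  L(\theta) := \frac{1}{2} \|f_\theta - g\|_0^2.
\end{equation}
They are allowed to leave $\dom$. We write $\res(t) := f_{\theta(t)} - g$ for the residual of any solution. The loss occurs in \cite{GW} both with and without the factor $\frac{1}{2}$. Omitting it replaces $\res(t)$ by $\res(2t)$, whose $L_2$ norm is no larger, so the error bounds below hold for both conventions.

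\paragraph{Initialization}

Let $F \colon \real \to [0,1]$ be the distribution function of the uniform law on $\dom$. It is $\frac{1}{2}$-Lipschitz and equals $\frac{1+x}{2}$ on $\dom$. The empirical distribution function of the biases and its initial discrepancy are
\[
  F_\theta(x) := \frac{1}{m} \sum_{r=1}^m \chi_{\theta_r}(x),
  \qquad
  \Delta := \sup_{x \in \real} |F_{\theta(0)}(x) - F(x)|.
\]

\paragraph{Smoothness}

For $k = 0, 1, 2, \dots$ let $\omega_k := \frac{\pi}{4} + \frac{\pi}{2} k$ and $\phi_k(x) := \sin(\omega_k (x+1))$. These functions form an orthonormal eigenbasis of the NTK, see Lemma \ref{lemma:eigen}, and agree up to sign with those of \cite[Lemma 5.3]{GW}. The associated smoothness norm is
\[
  \|v\|_s := \left( \sum_{k=0}^\infty \omega_k^{2s} \dualp{v, \phi_k}^2 \right)^{1/2} \in [0, \infty].
\]
Since $\omega_k \ge \frac{\pi}{4}$, we have
\begin{equation} \label{eq:embedding}
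  \|v\|_0 \le \tfrac{4}{\pi} \|v\|_s, \qquad 0 < s \le 1.
\end{equation}

\paragraph{Main Result}

We leave the scale $h$ free, so that one statement covers both versions in \cite{GW}.

\begin{theorem} \label{th:main}
  Let $m \ge 1$, $0 < s \le 1$ and $h > 0$. The event $\Delta \le 2h$ has probability at least $1 - \frac{2}{h} e^{-2mh^2}$. For every initialization in this event, every target $g$ and all $t \ge 0$, the residual of \eqref{eq:flow} satisfies
  \begin{equation} \label{eq:main}
    \|\res(t)\|_0^2
    \le (7 + \rho)^2 \left[ h^{1-s} \|\res(0)\|_s^{\frac{2}{s}} + \|\res(0)\|_0^{\frac{2}{s}} e^{-h^{1-s} \frac{t}{s}} \right]^s,
  \end{equation}
  where $\rho := \|\res(0)\|_0 \, m^{-1/2} h^{-(2-s)}$.
\end{theorem}

The two versions correspond to two choices of $h$.

\begin{itemize}

  \item For $h = m^{-\frac{1}{2} \frac{1}{2-s}}$ we have $\rho = \|\res(0)\|_0$. Thus, with probability at least $1 - 2 m^{\frac{1}{4-2s}} \exp\big(-2 m^{\frac{1-s}{2-s}}\big)$,
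  \[
    \|\res(t)\|_0^2
    \le \Gamma \left[ m^{-\frac{1}{2} \frac{1-s}{2-s}} \|\res(0)\|_s^{\frac{2}{s}} + \exp\left(- \frac{t}{s} m^{-\frac{1}{2} \frac{1-s}{2-s}}\right) \right]^s,
  \]
  where $\Gamma = (7 + \|\res(0)\|_0)^2 \max\{1, \|\res(0)\|_0^2\}$. This gives \cite[Theorem 2.1]{GW}.

  \item For $h = \left( c_h \|\res(0)\|_0 \, m^{-1/2} \right)^{\frac{1}{2-s}}$, with any $c_h > 0$, we have $\rho = 1/c_h$. (If $\res(0) = 0$, the residual stays zero and there is nothing to prove.) The constant in \eqref{eq:main} is now independent of the residual and the width, and equals $64$ for $c_h = 1$. This gives \cite[Theorem 5.1]{GW}.

\end{itemize}

In the second case $h$ depends on the initialization, and \cite{GW} expresses the success probability by evaluating tail bounds for fixed $h$ at this random value. Theorem \ref{th:main} permits such a choice, because the implication from $\Delta \le 2h$ to \eqref{eq:main} is deterministic. In precise terms, failure of \eqref{eq:main} forces $\Delta > 2h$, so that for every number $\eta > 0$
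\[
  \pr{h \ge \eta \text{ and \eqref{eq:main} fails for some } t} \le \pr{\Delta > 2\eta} \le \frac{2}{\eta} e^{-2m\eta^2}.
\]

The statements in \cite{GW} also require $s < \frac{1}{2}$ and a minimal width, and they have a second term in the failure probability. None of these is needed here. Moreover, stopping the comparison at a different time improves the rate.

\begin{corollary} \label{cor:rate}
  Let $0 < s \le 1$. With probability at least $1 - 2 \sqrt{m} \exp\big(-2 m^{\frac{2}{4+s}}\big)$,
  \[
    \|\res(t)\|_0 \le \left(7 + \|\res(0)\|_0\right) m^{-\frac{s}{8+2s}} \|\res(0)\|_s
    \qquad \text{for all } t \ge m^{\frac{1}{4+s}}.
  \]
\end{corollary}

This order exceeds the one in \eqref{eq:intro} for every $s$. As $s \to \frac{1}{2}$, for example, it tends to $\frac{1}{18}$ instead of $\frac{1}{24}$. We do not claim that it is optimal.

\subsection{Overview of the Proof}

\paragraph{Reduction to a Single Time}

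Let $T = h^{-(1-s)}$. Before time $T$, the exponential in \eqref{eq:main} has only dropped by a constant factor, so the bound holds because the loss does not increase. For the same reason, all later times are covered if we show that $\|\res(T)\|_0$ is at most a multiple of $T^{-s/2} \|\res(0)\|_s$.

\paragraph{Comparison with the Linear Flow}

The linear flow generated by the NTK achieves this error at time $T$. Suppose that $h < 1$ and $\rho$ is bounded. Until time $T$ each bias moves by $O(h)$. The kernel of the network is the distribution function of the biases, so it also stays within $O(h)$ of the NTK. The two flows therefore separate by $O(Th) = O(h^s)$, relative to the initial error, and $h^s$ is smaller than the admissible $T^{-s/2} = h^{s(1-s)/2}$.

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

Section \ref{sec:ntk} derives the evolution of the residual, Section \ref{sec:perturbation} bounds the change of its kernel and Section \ref{sec:convergence} compares it with the linear flow. These steps are deterministic. Section \ref{sec:combine} inserts the time $T$.

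\subsection{Gradient Flow and the Neural Tangent Kernel}
\label{sec:ntk}

Define two integral operators on $\hs$ by
\begin{equation} \label{eq:ntk}
  \begin{aligned}
    (H_\theta v)(x) & := \int_\dom F_\theta(\min\{x,y\}) \, v(y) \, dy, \\
    (H v)(x) & := \int_\dom F(\min\{x,y\}) \, v(y) \, dy.
  \end{aligned}
\end{equation}
The operator $H$ is the expectation of $H_{\theta(0)}$, that is, the NTK.

\begin{lemma} \label{lemma:flow}
  The flow \eqref{eq:flow} exists for all $t \ge 0$. Along every solution, $\|\res(t)\|_0$ is non-increasing and
  \[
    \frac{d}{dt} \res(t) = - H_{\theta(t)} \res(t),
    \qquad
    \|\theta(t) - \theta(0)\|_\infty \le \sqrt{\frac{2}{m}} \, t \, \|\res(0)\|_0.
  \]
\end{lemma}

\begin{proof}

The function $\sigma(\cdot - b - \epsilon) - \sigma(\cdot - b) + \epsilon \chi_b$ is bounded by $|\epsilon|$ and supported in an interval of length $|\epsilon|$, and $\|\chi_{b+\epsilon} - \chi_b\|_0 \le |\epsilon|^{1/2}$. Hence $\theta \mapsto f_\theta \in \hs$ is continuously differentiable, with $\partial_r f_\theta = - a_r m^{-1/2} \chi_{\theta_r}$. In particular $\nabla L$ is continuous, and Peano's theorem provides local solutions. The chain rule and $a_r^2 = 1$ give
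\[
  \frac{d\theta_r}{dt} = \frac{a_r}{\sqrt{m}} \dualp{\chi_{\theta_r}, \res},
  \qquad
  \frac{d\res}{dt} = - \frac{1}{m} \sum_{r=1}^m \dualp{\chi_{\theta_r}, \res} \chi_{\theta_r} = - H_\theta \res,
\]
where the last step uses $\chi_b(x) \chi_b(y) = \chi_b(\min\{x,y\})$. The norm $\|\res\|_0$ does not increase because $\frac{d}{dt} L = -|\nabla L|^2$. Together with $\|\chi_b\|_0 \le \sqrt{2}$, this yields $|d\theta_r/dt| \le \sqrt{2/m} \, \|\res(0)\|_0$, which proves the distance bound and excludes blow-up in finite time.

\end{proof}

\subsection{Perturbations}
\label{sec:perturbation}

\begin{lemma} \label{lemma:perturbation}
  For every $\theta \in \real^m$, we have $\|H_\theta - H\| \le 2 \Delta + \|\theta - \theta(0)\|_\infty$.
\end{lemma}

\begin{proof}

Let $\delta := \|\theta - \theta(0)\|_\infty$. No bias has moved farther than $\delta$, so
\[
  F_{\theta(0)}(x - \delta) \le F_\theta(x) \le F_{\theta(0)}(x + \delta), \qquad x \in \real.
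\]
Since $F$ is $\frac{1}{2}$-Lipschitz, both outer terms lie within $\Delta + \delta/2$ of $F(x)$. By \eqref{eq:ntk}, the kernel of $H_\theta - H$ is therefore bounded in absolute value by $\Delta + \delta/2$. Its $L_2(\dom \times \dom)$ norm, which dominates the operator norm, is then at most $2 \Delta + \delta$.

\end{proof}

\subsection{Convergence}
\label{sec:convergence}

\begin{lemma} \label{lemma:comparison}
  For $0 < s \le 1$ and all $t \ge T > 0$,
  \[
    \|\res(t)\|_0 \le \left[ T^{-\frac{s}{2}} + 3 \Delta T + \frac{T^2}{\sqrt{m}} \|\res(0)\|_0 \right] \|\res(0)\|_s.
  \]
\end{lemma}

\begin{proof}

By monotonicity, it suffices to consider $t = T$. By Lemma \ref{lemma:flow}, the derivative of $\tau \mapsto e^{-(T-\tau)H} \res(\tau)$ is $e^{-(T-\tau)H} (H - H_{\theta(\tau)}) \res(\tau)$. Integrating it gives Duhamel's formula
\begin{equation} \label{eq:duhamel}
  \res(T) = e^{-TH} \res(0) + \int_0^T e^{-(T-\tau)H} \left(H - H_{\theta(\tau)}\right) \res(\tau) \, d\tau.
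\end{equation}
We have $H \phi_k = \frac{1}{2} \omega_k^{-2} \phi_k$ by Lemma \ref{lemma:eigen}, and $e^{-u} \le u^{-s}$ for $u > 0$ because $u^s \le 1 + u \le e^u$. Hence the first term satisfies
\[
  \|e^{-TH} \res(0)\|_0^2
  = \sum_{k=0}^\infty e^{-T/\omega_k^2} \dualp{\res(0), \phi_k}^2
  \le T^{-s} \|\res(0)\|_s^2.
\]
As the eigenvalues are positive, $\|e^{-(T-\tau)H}\| \le 1$. By Lemmas \ref{lemma:flow} and \ref{lemma:perturbation}, the norm of the integral in \eqref{eq:duhamel} is thus at most
\[
  \int_0^T \left[ 2 \Delta + \sqrt{\frac{2}{m}} \, \tau \|\res(0)\|_0 \right] \|\res(0)\|_0 \, d\tau
  = \left[ 2 \Delta T + \frac{T^2 \|\res(0)\|_0}{\sqrt{2m}} \right] \|\res(0)\|_0.
\]
We bound the last factor by \eqref{eq:embedding} and use $\frac{4}{\pi} \le \sqrt{2} \le \frac{3}{2}$ to obtain the claim.

\end{proof}

\subsection{Proof of the Theorem}
\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{th:main}]

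The probability bound is Lemma \ref{lemma:discrepancy}. Assume that $\Delta \le 2h$ and set $T := h^{-(1-s)}$. Keeping only one summand of the bracket at a time, we see that the right hand side of \eqref{eq:main} is at least
\[
  (7 + \rho)^2 \max \left\{ T^{-s} \|\res(0)\|_s^2, \; e^{-t/T} \|\res(0)\|_0^2 \right\}.
\]
For $t \le T$ we have $\|\res(t)\|_0^2 \le \|\res(0)\|_0^2 \le e \cdot e^{-t/T} \|\res(0)\|_0^2$, so \eqref{eq:main} holds. It remains to show that
\begin{equation} \label{eq:late}
  \|\res(t)\|_0 \le (7 + \rho) \, T^{-\frac{s}{2}} \|\res(0)\|_s, \qquad t \ge T.
\end{equation}
If $h \ge 1$, then $T \le 1$, and this follows from $\|\res(t)\|_0 \le \|\res(0)\|_0$ and \eqref{eq:embedding}. If $h < 1$, the definitions of $T$ and $\rho$ give
\[
  3 \Delta T + \frac{T^2}{\sqrt{m}} \|\res(0)\|_0
  \le 6 h T + \rho h^{2-s} T^2
  = (6 + \rho) h^s
  \le (6 + \rho) T^{-\frac{s}{2}},
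\]
and \eqref{eq:late} follows from Lemma \ref{lemma:comparison}.

\end{proof}

Lemma \ref{lemma:flow} also shows that $\|\theta(T) - \theta(0)\|_\infty \le \sqrt{2} \rho h$. Together with \eqref{eq:late} for $h = m^{-\frac{1}{2} \frac{1}{2-s}}$, this recovers \cite[Corollaries 2.2 and 2.3]{GW}.

\begin{proof}[Proof of Corollary \ref{cor:rate}]

Let $T := m^{\frac{1}{4+s}}$, so that $T^2/\sqrt{m} = T^{-s/2} = m^{-\frac{s}{8+2s}}$. By Lemma \ref{lemma:discrepancy} with $h = T/\sqrt{m}$, we have $3 \Delta T \le 6 T^2/\sqrt{m}$ outside an event of probability at most $2 \sqrt{m} \, e^{-2T^2}$. Now apply Lemma \ref{lemma:comparison}.

\end{proof}

\section{Auxiliary Results}
\label{sec:auxiliary}

\subsection{Eigenvalues and Eigenvectors}

The kernel of $H$ is a rescaled covariance of Brownian motion, whose spectrum is classical. See also \cite[Lemma 5.3]{GW}.

\begin{lemma} \label{lemma:eigen}
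  The functions $\phi_k$, $k \ge 0$, are an orthonormal basis of $\hs$, and $H \phi_k = \frac{1}{2} \omega_k^{-2} \phi_k$.
\end{lemma}

\begin{proof}

From $F(\min\{x,y\}) = \frac{1}{2} \int_\dom \chi_b(x) \chi_b(y) \, db$ we see that $H$ is compact, self-adjoint and non-negative, and that
\[
  (Hv)(x) = \frac{1}{2} \int_{-1}^x \int_b^1 v(y) \, dy \, db.
\]
Thus $u = Hv$ is the unique solution of $-2u'' = v$ with $u(-1) = u'(1) = 0$. In particular $H$ is injective, so each eigenvalue can be written as $\frac{1}{2} \omega^{-2}$ with $\omega > 0$. The eigenvalue equation is equivalent to $-\phi'' = \omega^2 \phi$ with $\phi(-1) = \phi'(1) = 0$. It has non-zero solutions exactly if $\cos(2\omega) = 0$, that is $\omega = \omega_k$, and these are the multiples of $\phi_k$. Since $\|\phi_k\|_0^2 = 1 - \frac{\sin(4\omega_k)}{4\omega_k} = 1$, the spectral theorem gives the claim.

\end{proof}

\subsection{Empirical Distribution Functions}

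Hoeffding's inequality \cite{H} states that the mean of $m$ independent random variables with values in $[0,1]$ differs from its expectation by more than $h$ with probability at most $2 e^{-2mh^2}$. We combine it with the usual grid argument, a variant of which appears in \cite[Lemma 5.11]{GW}.

\begin{lemma} \label{lemma:discrepancy}
  For every $h > 0$, we have $\pr{\Delta > 2h} \le \frac{2}{h} e^{-2mh^2}$.
\end{lemma}

\begin{proof}

There are fewer than $1/h$ points $-1 + 2jh$ with integer $1 \le j < 1/h$. By Hoeffding's inequality and a union bound, $|F_{\theta(0)} - F| \le h$ at all of them, except with probability at most $\frac{2}{h} e^{-2mh^2}$. Almost surely, the two functions agree outside of $(-1,1)$, so we may add $\pm 1$ to the grid. Any $x \in \dom$ lies between neighboring grid points $x' \le x \le x''$, and $F(x'') - F(x') \le h$. Therefore
\[
  F(x) - 2h \le F(x') - h \le F_{\theta(0)}(x) \le F(x'') + h \le F(x) + 2h,
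\]
by the monotonicity of $F$ and $F_{\theta(0)}$.

\end{proof}

\end{document}
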